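# Selection Consistency on the Boundary of the Irrepresentable Condition: Exponential Orders and NP-Hardness for the Sparse Structured Shrinkage Estimator

Claude

*Autonomous unpublished manuscript*

## Abstract

The sparse structured shrinkage (SSS) estimator of Daye, Xie and Li selects variables in a varying-coefficient model. It combines a group lasso penalty, of weight $\lambda_1$, with a graph smoothness penalty, of weight $\lambda_2$. Its selection consistency follows from a strict inequality and implies the corresponding weak inequality. We determine how far this gap can be closed in the same regime: a fixed nonsingular population design, a fixed basis of $L$ functions, $\lambda_1\to0$ and $\lambda_2/\lambda_1$ convergent.

We give a condition that is both necessary and sufficient. At a fixed ratio $\lambda_2/\lambda_1$, it depends on the first nonzero Taylor coefficient of a margin function. With $s$ relevant covariates, the order of this coefficient is at most $s$ when $L=1$, but its largest possible value is $2^{\Theta(s)}$ for each fixed $L\ge2$. In an example with 13 autoregressive relevant covariates and sinusoidal coefficient functions, selection is consistent exactly when $n^{1/254}\lambda_1\to\infty$. Finally, we ask whether some tuning in this regime is consistent, given rational population parameters. This is decidable in polynomial time for $L=1$. It is NP-hard for each $L\ge2$, even with a well-conditioned design and a correct graph with two edges. All our examples lie exactly on the boundary between the two inequalities.

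**Keywords:** Computational complexity; Group lasso; Irrepresentable condition; Model selection; Structured covariates; Varying-coefficient model

## 1 Introduction

In time-course genomic studies, the effect of a covariate is a function of time, and related covariates are expected to have similar effects. For such data, Daye, Xie and Li (2012) considered the linear varying-coefficient model

$$y_i(t_k)=\sum_{g=1}^p x_{ig}(t_k)\beta^0_g(t_k)+\varepsilon_{ik},\qquad i=1,\dots,n,\quad k=1,\dots,K,\tag{1}$$

with the covariates placed on a graph. Their SSS estimator joins the group lasso (Yuan and Lin, 2006) to a quadratic graph penalty (Li and Li, 2008). For fixed $p$, they proved that an irrepresentable condition of the form "$<1$" is sufficient for consistent selection and that its version with "$\le1$" is necessary.

The case of equality has a special role for this estimator. Suppose that the graph is *correct*, meaning that linked covariates have equal coefficient functions. The graph then drops out of both inequalities. Hence, in this asymptotic regime, a correct graph can affect selection consistency only in the case left open. That case arises, for instance, when an irrelevant covariate is an average of linked relevant covariates plus independent noise, whatever their common coefficient function is.

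Irrepresentable conditions are well understood for the lasso (Zhao and Yu, 2006; Wainwright, 2009), whose path is piecewise linear. For the group lasso, Bach (2008, Section 2.4) showed that equality can be compatible with consistency. He obtained a sufficient condition from the next term of an expansion, and remarked that higher terms could be used when this term also vanishes. This is the closest earlier work. The general theory of Vaiter, Peyré and Fadili (2018) leaves the boundary undecided. Fadili, Malick and Peyré (2018) cover degenerate cases by placing the selected model between the true model and a larger one. To our knowledge, it was not known how many terms are needed, or whether an exact condition could be as easy to check as the existing ones.

In this paper, we answer both questions for fixed $p$, a fixed basis of $L$ functions, and the tuning regime of Daye et al. (2012). At a fixed ratio of the tuning parameters, a number of terms bounded in terms of $L$ and the number $s$ of relevant covariates decides consistency. For $L\ge2$, that number is exponential in $s$ in the worst case. Moreover, for $L\ge2$ the decisive term can be any integer polynomial in the ratio, up to a positive factor. It follows that, unless P = NP, no condition checkable in polynomial time characterizes the models in which the SSS estimator can be tuned, within this regime, to select consistently.

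Section 2 describes the estimator and its population path. Section 3 gives the exact condition and bounds the number of terms. Section 4 constructs the examples, and Section 5 applies them to the complexity of checking consistency. Section 6 discusses limitations. Proofs are collected in the Appendix.

## 2 The SSS Estimator and Its Population Path

### 2.1 The estimator

Let $B=(B_1,\dots,B_L)^T$ be orthonormal in $L^2[0,1]$, and suppose that $\beta_g^0=B^T\gamma_g^0$. The functional norm of $\beta_g=B^T\gamma_g$ is then the Euclidean norm $\|\gamma_g\|$. Model (1) becomes $y=U\gamma^0+\varepsilon$, where $U$ has entries $x_{ig}(t_k)B_l(t_k)$. Given edge weights $w_{gh}\ge0$, define the symmetric matrix $\Omega$ by

$$\gamma^T\Omega\gamma=\sum_{g<h}w_{gh}\|\gamma_g-\gamma_h\|^2 .$$

Write $\lambda_1=\lambda$ and $\lambda_2=\alpha\lambda$. The SSS estimator is

$$\hat\gamma=\arg\min_\gamma\ \frac1{2nK}\|y-U\gamma\|^2+\lambda\sum_g\|\gamma_g\|+\frac{\alpha\lambda}2\gamma^T\Omega\gamma .\tag{2}$$

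Dividing the loss by $K$ only changes the units of $\lambda$. Daye et al. (2012) also re-scale $\hat\gamma$ by a positive constant, which does not change the selected model.

Let $S=\{g:\gamma^0_g\ne0\}$ and $s=|S|$, with $1\le s<p$. Put $\hat\Sigma=U^TU/(nK)$ and $\eta=U^T\varepsilon/(nK)$. We keep $p$, $K$, $L$, $\gamma^0$ and $\Omega$ fixed, and assume the following regularity conditions.

- **A1** $\hat\Sigma=\Sigma+O_P(n^{-1/2})$ for a positive definite $\Sigma$.
- **A2** $\sqrt n\,\eta$ converges in law to a centered Gaussian vector with nonsingular covariance.

They hold for i.i.d. subjects with finite fourth moments and $E\hat\Sigma$ nonsingular, when the errors are i.i.d., centered, independent of the covariates and of positive variance.

A deterministic tuning sequence $(\lambda_n,\alpha_n)$ is *admissible* if $\lambda_n>0$, $\alpha_n\ge0$, $\lambda_n\to0$ and $\alpha_n$ has a finite limit. It is *consistent* if $P(\{g:\hat\gamma_g\neq0\}=S)\to1$.

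### 2.2 The population path and the margin

Let $H=\Sigma_{SS}$ and $N(x)=x/\|x\|$. The noiseless stationarity equation on $S$ is

$$\gamma=\gamma_S^0-\lambda H^{-1}v,\qquad v=u+\alpha\Omega_{SS}\gamma,\qquad u=(N(\gamma_j))_{j\in S}.\tag{3}$$

By the analytic implicit function theorem, near each point $(0,\alpha)$ it has a unique solution $\gamma(\lambda,\alpha)$ close to $\gamma_S^0$, and this solution is analytic. For $g\notin S$, define

$$z_g(\lambda,\alpha)=\Sigma_{gS}H^{-1}v-\alpha\Omega_{gS}\gamma,\qquad M_g(\lambda,\alpha)=1-\|z_g(\lambda,\alpha)\|^2 .\tag{4}$$

We call $M_g$ the *margin*.

In these coordinates, Theorem 3.1 of Daye et al. (2012) says that $M_g(0,\alpha)>0$ for all $g\notin S$ is sufficient when $\sqrt n\lambda_n\to\infty$. Their Theorem 3.2 says that $M_g(0,\alpha)\ge0$ is necessary. Since $z_g(0,\alpha)$ is affine in $\alpha$, each condition defines an interval of ratios. For a correct graph, $\Omega\gamma^0=0$, so $M_g(0,\alpha)$ does not depend on $\alpha$.

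## 3 Theoretical Properties

### 3.1 An exact condition for model selection consistency

**Theorem 3.1**—*Assume A1 and A2. An admissible tuning sequence is consistent if and only if*

$$\sqrt n\,\lambda_nM_g(\lambda_n,\alpha_n)\to+\infty\qquad\text{for all }g\notin S.\tag{5}$$

*If, for some $g\notin S$, $M_g(\lambda_n,\alpha_n)\le0$ for all large $n$, then the probability of correct selection has limit superior at most $1/2$.*

The proof is the usual primal–dual argument (Bach, 2008; Wainwright, 2009), centered at the exact population path.

Now hold $\alpha_n=\alpha$ fixed. By analyticity, either $M_g(\cdot,\alpha)$ vanishes identically or

$$M_g(\lambda,\alpha)=c_g\lambda^{q_g}+O(\lambda^{q_g+1}),\qquad c_g\ne0 .$$

We call $q_g$ the *order* of the margin. By Theorem 3.1, a consistent choice of $\lambda_n\to0$ exists exactly when no margin vanishes identically and every $c_g$ is positive. In that case, with $q=\max_gq_g$, consistency is equivalent to

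$$n^{1/(2q+2)}\lambda_n\to\infty .\tag{6}$$

The sufficient condition of Daye et al. (2012) is the case $q=0$. Bach's refinement corresponds to $q=1$ and $\alpha=0$.

### 3.2 An upper bound on the order

**Theorem 3.2**—*Let $\Sigma$ be positive definite, fix $\alpha\ge0$, and suppose that $M_g(\cdot,\alpha)$ does not vanish identically. Then*

$$q_g\le 2(sL)^2(2L)^s .$$

*If $L=1$, then $q_g\le s$.*

The refinements suggested by Bach therefore terminate. The next section shows that exponential growth in $s$ is unavoidable for every $L\ge2$.

## 4 Examples

Our examples have $L\ge2$ and satisfy the following condition.

**Condition B**—*The covariates are centered, do not vary with time, and have covariance matrix $C$ with unit diagonal. The time points satisfy $K^{-1}\sum_kB(t_k)B(t_k)^T=I_L$.*

Then $\Sigma=C\otimes I_L$. The requirement on the time points holds for $B=\sqrt2(\cos2\pi t,\sin2\pi t)^T$ with $t_k=k/K$ and $K\ge3$. It also holds for cubic splines at suitable time points, because finitely many continuous functions on $[0,1]$ always have an exact equal-weight quadrature rule (Seymour and Zaslavsky, 1984).

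### 4.1 Autoregressive covariates

Let $s=2m+1$ with $m\ge1$. The relevant covariates $x_1,\dots,x_s$ have correlations $\rho^{|j-j'|}$, where $0<\rho<1$, and coefficient functions

$$\beta_j^0=\cos(j\pi/2)B_1+\sin(j\pi/2)B_2 .$$

In the trigonometric basis these are $\sqrt2\cos(2\pi t-j\pi/2)$, a periodic effect delayed by a quarter cycle from each covariate to the next. There is one irrelevant covariate,

$$x_0=(x_m-x_{m+2})/2+x',$$

where $x'$ is uncorrelated with $x_1,\dots,x_s$ and has variance $(1+\rho^2)/2$. The graph has no edges.

**Theorem 4.1**—*Consider this model under Condition B.*

*(a) The margin has order $2^{m+1}-2$ and a positive leading coefficient. Under A1 and A2, a sequence $\lambda_n\to0$ is consistent if and only if*

$$n^{1/(2^{m+2}-2)}\lambda_n\to\infty .$$

*For every such consistent sequence, $n^{1/(2^{m+2}-2)}\inf_{c\in\mathbb R}\|c\hat\gamma-\gamma^0\|\to\infty$ in probability.*

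*(b) Suppose that $\rho\le1/10$, the design is fixed with $\hat\Sigma=\Sigma$, and the errors are i.i.d. $N(0,\sigma^2)$. Put $\tau=\sigma/\sqrt{nK}>0$. There is a constant $C_L$, depending only on $L$, such that*

$$P(\text{some }\lambda>0\text{ selects exactly }S)\le\frac12+C_L\,\tau\log s+\frac{3}{\tau\,4^{2^m}} .$$

For $s=13$, the threshold in (a) is $n^{-1/254}$. Consistent selection then forces an estimation error larger than $n^{-1/254}$, even after the best re-scaling. The last term in (b) stays below $0.001$ as long as $nK/\sigma^2\le10^{70}$, and (b) allows any data-driven choice of $\lambda$.

Adding an uncorrelated relevant covariate covers even $s$. With Theorem 3.2, this shows that the largest finite order is $2^{\Theta(s)}$ for each fixed $L\ge2$.

The example extends to a correct graph with edges. Take two uncorrelated copies of the model and link each relevant covariate to its twin. The duplicated path solves (3) for every $\alpha$, so the margins are unchanged.

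The mechanism is repeated squaring: the penalty rotates each estimated function by roughly the square of the rotation of its neighbor. Repeated squaring is a familiar source of exponential degeneracy in convex optimization (Sturm, 2000). The effect here differs from the exponentially many breakpoints of Mairal and Yu (2012), since it occurs within one analytic piece of the path.

### 4.2 Structured covariates

We next let the graph penalty act. A *straight-line program* computes a polynomial in $\mathbb Z[\alpha]$ from $1$ and $\alpha$ by a sequence of additions, subtractions and multiplications.

**Theorem 4.2**—*Fix $L\ge2$. From a straight-line program for a polynomial $P$, one can construct in polynomial time a model under Condition B with the following properties.*

1. *There is one irrelevant covariate, and $C$ is rational with eigenvalues in $[1/4,2]$.*
2. *Each relevant coefficient function is $B_1$, $B_2$, $2B_1$ or $2B_2$.*
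3. *The graph is correct and has two edges, both of weight one.*
4. *For some $c_0>0$ and integer $q\ge3$, locally uniformly in $\alpha\ge0$, the margin satisfies*
$$M(\lambda,\alpha)=\lambda^q\{c_0P(\alpha)+O(\lambda)\}.$$

Under A1 and A2, consider admissible tuning with limiting ratio $\alpha$. If $P(\alpha)>0$, it is consistent exactly when (6) holds. If $P(\alpha)<0$, it is never consistent. The choices $P=\alpha-1$ and $P=1-\alpha$ show that a correct graph can create consistency and can also destroy it.

The consistent ratios need not form an interval. Start from $\alpha-2$ and apply the map $x\mapsto x^2-2$ a total of $h-1$ times. At $\alpha=2+2\cos\vartheta$ the result is $2\cos(2^{h-1}\vartheta)$, so it has $2^{h-1}$ simple roots in $(0,4)$. For this polynomial the construction needs only $s=8h+10$ (Appendix A.4). Consistency and inconsistency can thus alternate $2^{\Omega(s)}$ times as the graph penalty increases.

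## 5 Application to the Complexity of Checking Consistency

Consider the following decision problem for a fixed $L$. The input consists of a positive definite $\Sigma$, coefficients $\gamma^0$ and weights $w$, all rational. The question is whether some admissible tuning sequence is consistent under A1 and A2. By Theorem 3.1, the input determines the answer.

**Theorem 5.1**—*For $L=1$, this problem is decidable in polynomial time. For each $L\ge2$ it is NP-hard, even for models with properties 1–3 of Theorem 4.2. Hardness persists under the promise that, in every negative instance, each admissible tuning has selection probability with limit superior at most $1/2$.*

The reduction uses the second tuning parameter. For the group lasso alone, where $\alpha=0$, the construction gives a weaker hardness result. Let $Z$ be an integer computed by a straight-line program, and take $P=2Z-1$. A consistent $\lambda_n\to0$ then exists exactly when $Z>0$. Deciding this is the problem PosSLP of Allender et al. (2009), for which no polynomial-time algorithm is known.

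Tarasov and Vyalyi (2008) earlier encoded arithmetic circuits in semidefinite programs. Hardness for succinctly described univariate polynomials goes back to Plaisted (1984) and Perrucci and Sabia (2007), and we prove the version that we need. The new step is to make the margin of the fixed estimator (2) carry out the computation.

## 6 Discussions and Extensions

For admissible tuning, the gap between the two consistency theorems of Daye et al. (2012) is closed by (5). With two or more basis functions, the exact condition may involve exponentially many terms, and deciding whether it can be met is NP-hard.

These are worst-case results. A generic perturbation of $\Sigma$ moves a model off the boundary, after which the earlier theorems apply. The difficulty also belongs to the estimator, since least squares followed by thresholding at $n^{-1/4}$ selects consistently under A1 and A2. Apart from Theorem 4.1(b), we have not treated data-driven tuning, nonvanishing $\lambda_1$, or $\lambda_2/\lambda_1\to\infty$. We have also not determined the base of the exponential growth, which lies between $\sqrt2$ and $2L$.

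## Appendix: Proofs

### A.1 Proof of Theorem 3.1

The sample stationarity equation on $S$ is

$$\hat\Sigma_{SS}(\tilde\gamma-\gamma^0_S)-\eta_S+\lambda_n\tilde v=0,\qquad \tilde v=(N(\tilde\gamma_j))_{j\in S}+\alpha_n\Omega_{SS}\tilde\gamma .$$

Apply the implicit function theorem with $\hat\Sigma_{SS}$ and $\eta_S$ as additional parameters. They differ from $H$ and $0$ by $O_P(n^{-1/2})$. Hence, with probability tending to one, there is a solution with all blocks nonzero, and

$$\tilde\gamma=\gamma(\lambda_n,\alpha_n)+O_P(n^{-1/2}).\tag{7}$$

With probability tending to one, (2) is also strictly convex. Then $\tilde\gamma$ is its minimizer among vectors supported in $S$. Selection is correct exactly when $\|G_g\|\le\lambda_n$ for all $g\notin S$, where

$$\begin{aligned}G_g&=\eta_g-\hat\Sigma_{gS}(\tilde\gamma-\gamma_S^0)-\alpha_n\lambda_n\Omega_{gS}\tilde\gamma\\&=\eta_g-\hat\Sigma_{gS}\hat\Sigma_{SS}^{-1}\eta_S+\lambda_n\big(\hat\Sigma_{gS}\hat\Sigma_{SS}^{-1}\tilde v-\alpha_n\Omega_{gS}\tilde\gamma\big).\end{aligned}\tag{8}$$

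Fix $g$, and put $a_n=\sqrt n\lambda_n$ and $z_n=z_g(\lambda_n,\alpha_n)$. By A1 and (7), the last bracket is $z_n+O_P(n^{-1/2})$. Since $\lambda_n\to0$, A2 gives

$$\sqrt n\,G_g=a_nz_n+\xi_n,$$

where $\xi_n$ converges in law to a centered nonsingular Gaussian vector $\xi$. The sequence $z_n$ is bounded, so (5) for this $g$ is equivalent to $a_n(1-\|z_n\|)\to\infty$. If this holds, the triangle inequality gives $P(\|G_g\|\le\lambda_n)\to1$.

Otherwise, $a_n(1-\|z_n\|)\le b<\infty$ along a subsequence. Choose unit vectors $e_n$ with $\langle e_n,z_n\rangle=\|z_n\|$, and pass to a further subsequence with $e_n\to e$. The event $\|G_g\|\le\lambda_n$ implies $\langle e_n,\xi_n\rangle\le b$. The probability of the latter tends to $P(\langle e,\xi\rangle\le b)<1$.

If the margin is eventually nonpositive, the same argument applies to every subsequence with $b=0$. This gives the bound $1/2$. ∎

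### A.2 Proof of Theorem 3.2

We use the multihomogeneous Bézout theorem (Morgan and Sommese, 1987). Split the unknowns of a square polynomial system into groups of sizes $n_1,n_2,\dots$, and let equation $i$ have degree at most $d_{ij}$ in group $j$. Then the number of isolated complex solutions, counted with multiplicity, is at most the coefficient of $\prod_jX_j^{n_j}$ in $\prod_i\sum_jd_{ij}X_j$.

Put $d=sL$. Let $D(\lambda)$ and $R(\lambda)$ be the determinant and adjugate of $H+\alpha\lambda\Omega_{SS}$. Equation (3) gives

$$D(\lambda)\gamma=F(\lambda,u),\qquad F(\lambda,u)=R(\lambda)(H\gamma_S^0-\lambda u).$$

Consequently $Dz_g=Z(\lambda,u)$, where

$$Z=D\,\Sigma_{gS}H^{-1}u+\alpha(\Sigma_{gS}H^{-1}\Omega_{SS}-\Omega_{gS})F.\tag{9}$$

The polynomials $D$, $F$ and $Z$ have degree at most $d$ in $\lambda$ and at most one in $u$.

Consider the following $d+s+1$ equations in $u\in\mathbb C^d$, $r\in\mathbb C^s$ and $\lambda\in\mathbb C$:

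$$Dr_ju_j=F_j\quad(j\in S),\qquad u_j^Tu_j=1\quad(j\in S),\qquad D^2-Z^TZ=0 .$$

We may assume $q_g\ge1$. Then $\lambda=0$, $r_j=\|\gamma^0_j\|$, $u_j=N(\gamma_j^0)$ is a solution.

At this point, the Jacobian of the first $d+s$ equations in $(u,r)$ is nonsingular. Indeed, $r_j\dot u_j+\dot r_ju_j=0$ and $u_j^T\dot u_j=0$ force $\dot r_j=0$ and $\dot u_j=0$. These equations therefore define a smooth curve parametrized by $\lambda$, which extends the population path. On this curve the last equation is $D^2M_g=0$, and $D(0)\neq0$. So the solution is isolated and has multiplicity $q_g$.

Take $u$ as one group, and each $r_j$ and $\lambda$ as separate groups. Then $q_g$ is at most the coefficient of $X^dY_1\cdots Y_sW$ in

$$(2X)^s(2X+2dW)\prod_{j=1}^s(X+Y_j+dW)^L .$$

This coefficient is $2^{s+1}L^sd(d-s+1)\le2d^2(2L)^s$.

If $L=1$, then $u$ is a constant vector of signs, and $M_g=(D-Z)(D+Z)/D^2$. Each factor of the numerator has degree at most $s$, and at most one of them vanishes at $0$. Hence $q_g\le s$. ∎

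### A.3 Proof of Theorem 4.1

The matrix $\Theta=C_{SS}^{-1}$ is tridiagonal. Its diagonal is positive, and its adjacent entries equal $-\theta$, where $\theta=\rho/(1-\rho^2)$. Identify the span of $B_1,B_2$ with $\mathbb C$, so that $\gamma_j^0=\mathrm i^j$. Put $\kappa=\lambda\theta$.

Moving the diagonal term of (3) to the left produces $(\|\gamma_j\|+\lambda\Theta_{jj})u_j$, a positive multiple of $u_j$. Therefore

$$u_j=N\big(\mathrm i^j+\kappa(u_{j-1}+u_{j+1})\big),\qquad 1\le j\le s,\tag{10}$$

with the convention $u_0=u_{s+1}=0$. Also, $z_0=(u_m-u_{m+2})/2$.

*The noiseless fixed point.* The map $N$ is $1/r$-Lipschitz on $\{\|x\|\ge r\}$, because there $rN$ is the projection onto a ball. For $0\le\kappa\le1/8$, the right side of (10) is thus a contraction on $s$-tuples of unit vectors, in the maximum norm. Its unique fixed point lies in the plane. It has the form $u_j=\mathrm i^je^{\mathrm i\varphi_j}$ with $|\varphi_j|<\pi/2$.

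The reflection $u_j\mapsto\mathrm i^{s+1}\bar u_{s+1-j}$ preserves (10). By uniqueness, $\varphi_{s+1-j}=-\varphi_j$. In particular,

$$\varphi_{m+1}=0,\qquad z_0=\mathrm i^m\cos\varphi_m,\qquad M_0=\sin^2\varphi_m .$$

Multiply the argument of $N$ in (10) by $\bar u_j$ and take imaginary parts. This gives $\sin\varphi_1=\kappa\cos(\varphi_2-\varphi_1)$ and, for $2\le j\le m$,

$$\sin\varphi_j=2\kappa\Big\{\sin^2\frac{\varphi_{j-1}-\varphi_j}2-\sin^2\frac{\varphi_{j+1}-\varphi_j}2\Big\}.\tag{11}$$

Let $\Phi_j=\max_{j\le l\le m}|\varphi_l|$. Since $|\varphi|\le(\pi/2)|\sin\varphi|$ on the relevant range, we get $\Phi_1\le\pi\kappa$ and $\Phi_j\le\pi\kappa\Phi_{j-1}^2$. Hence

$$\Phi_j\le(\pi\kappa)^{2^j-1}.\tag{12}$$

*Part (a).* As $\kappa\to0$, we have $\varphi_1\sim\kappa$. Suppose that $\varphi_{j-1}$ has exact order $2^{j-1}-1$. By (12), $\varphi_j$ and $\varphi_{j+1}$ are $o(\varphi_{j-1})$, so (11) gives $\varphi_j\sim\kappa\varphi_{j-1}^2/2$.

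By induction, $\varphi_m$ has exact order $2^m-1$. Thus $M_0$ has order $2^{m+1}-2$ and a positive leading coefficient, and the consistency criterion is (6).

For a consistent sequence, $n^{-1/2}=o(\lambda_n)$. By (7), the angle between $\hat\gamma_1$ and $\gamma^0_1$ is then $\theta\lambda_n(1+o_P(1))$. The sine of this angle is a lower bound for $\|c\hat\gamma-\gamma^0\|$ for every $c$.

*Part (b).* Put

$$b=\gamma_S^0+H^{-1}\eta_S,\qquad \Delta=\max_j\|b_j-\gamma_j^0\|,\qquad \xi=\eta_0-(\eta_m-\eta_{m+2})/2 .$$

Since $\eta\sim N(0,\tau^2\Sigma)$, the vector $\xi$ is independent of $\Delta$ and has covariance $\tau^2(1+\rho^2)I_L/2$. The Gaussian maximal inequality gives $E\Delta^2\le C'_L\tau^2\log s$.

Suppose that $\Delta\le1/100$ and that some $\lambda$ selects $S$. With $\hat u_j=N(\hat\gamma_j)$, we have $\hat\gamma_S=b-\lambda H^{-1}\hat u$. Take the inner product with $\hat u$ and use $\|H\|\le(1+\rho)/(1-\rho)$. This gives

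$$\lambda\le(1+\Delta)\frac{1+\rho}{1-\rho}\le\frac54,\qquad \kappa\le\frac{(1+\Delta)\rho}{(1-\rho)^2}\le\frac18 .$$

The tuple $\hat u$ solves (10) with $b_j$ in place of $\mathrm i^j$. Let $u$ be the noiseless fixed point for the same $\kappa$, and put $\epsilon=\max_j\|\hat u_j-u_j\|$. All arguments of $N$ have norm at least $0.74$. Thus $0.74\,\epsilon\le\Delta+\epsilon/4$, and so $\epsilon\le3\Delta$. By (12), $|\varphi_m|\le2^{1-2^m}$.

By (8), correct selection requires $\|\xi+\lambda(\hat u_m-\hat u_{m+2})/2\|\le\lambda$. Taking the inner product with $e=\mathrm i^m$ yields

$$\langle e,\xi\rangle\le\frac\lambda4\big(\|\hat u_m-e\|^2+\|\hat u_{m+2}+e\|^2\big)\le\frac58(|\varphi_m|+3\Delta)^2\le5\cdot4^{-2^m}+12\Delta^2 .$$

The final bound does not involve $\lambda$. The variable $\langle e,\xi\rangle$ is symmetric, with density at most $1/(\tau\sqrt\pi)$. Conditioning on $\Delta$, we find that the probability in (b) is at most

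$$P(\Delta>1/100)+\frac12+\frac{5\cdot4^{-2^m}+12E\Delta^2}{\tau\sqrt\pi}.$$

Markov's inequality for $\Delta^2$ completes the proof when $\tau\le1$. When $\tau>1$, the claim is trivial with $C_L\ge1$. ∎

### A.4 Proof of Theorem 4.2

*Step 1: reduction to layers of squares.* We construct integer matrices $T_1,\dots,T_h$ such that the recursion

$$Q_0=(4\alpha-1,\,-1)^T,\qquad P_\ell=T_\ell Q_{\ell-1},\qquad Q_\ell=-P_\ell^{\circ2}\tag{13}$$

ends in a scalar $P_h$ that is a positive multiple of $P$. Here $\circ2$ denotes entrywise squaring.

Let the list $\Lambda_\ell$ consist of $0$, $1$, $\alpha$ and the first $\ell-1$ results of the program. We arrange that $P_\ell$ lists $c_\ell(a+b)$ for all $a,b\in\Lambda_\ell$, with $c_\ell>0$. For $\ell=1$ this is possible with $c_1=4$. For the induction, use

$$2c_\ell^2ab=\{c_\ell(a+b)\}^2-(c_\ell a)^2-(c_\ell b)^2 .$$

Every member of $\Lambda_{\ell+1}$ has the form $ab$ or $a\cdot1\pm b\cdot1$, with $a,b\in\Lambda_\ell$. So we may take $c_{\ell+1}=2c_\ell^2$. In the last layer we keep only the entry for $P$. The matrices have polynomial size and bounded entries.

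*Step 2: the relevant covariates.* Let $e_0$ and $e_1$ be the coefficient vectors of $B_1$ and $B_2$, and put $e_\ell=e_{\ell\bmod2}$. Call the coordinates of $Q_\ell$ the *nodes* of layer $\ell$, for $0\le\ell\le h$. Each node $\nu$ receives two covariates, $\nu+$ and $\nu-$.

- In layer $\ell\ge1$, their true coefficients are $e_\ell$ and $2e_\ell$.
- In layer $0$, both true coefficients are $e_0$. Each node of this layer also receives a covariate $\nu*$ with coefficient $e_1$.

Add one more covariate $\star$, with coefficient $e_{h+1}$. The graph has one edge, of weight one, joining $\nu+$ and $\nu-$ for the first node of layer $0$.

For $\nu$ in layer $\ell$ and $\mu$ in layer $\ell-1$, put $t_{\nu\mu}=t_{\mu\nu}=(T_\ell)_{\nu\mu}$. For all other pairs, put $t_{\nu\mu}=0$. Define a symmetric matrix $A$ by

$$A_{\nu\sigma,\mu\sigma'}=\sigma\sigma't_{\nu\mu}\quad(\sigma,\sigma'\in\{+,-\}),\qquad A_{\nu+,\nu*}=A_{\nu*,\nu+}=1\quad(\nu\text{ in layer }0),$$

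with all other entries zero. Give these covariates the covariance matrix

$$C_0=(I-\delta A)^{-1},\qquad \delta=10^{-3}\Big(1+\sum_{j,j'}|A_{jj'}|\Big)^{-1}.$$

With $\kappa=\delta\lambda$, equation (3) reads

$$\gamma_j+\lambda v_j=\gamma_j^0+\kappa(Av)_j.\tag{14}$$

For a covariate not on the edge, $v_j=N(\gamma_j)$, and so $v_j=N(\gamma^0_j+\kappa(Av)_j)$.

In what follows, $O(\cdot)$ refers to $\kappa\to0$. Its constants may depend on the model and are locally uniform in $\alpha$.

*Step 3: a node squares its input.* For $\nu$ in layer $\ell$, define

$$o_\nu=v_{\nu+}-v_{\nu-},\quad f_\nu=\kappa\sum_\mu t_{\nu\mu}o_\mu,\quad r_\nu=\langle o_\nu,e_\ell\rangle,\quad\zeta_\nu=\langle f_\nu,e_{\ell+1}\rangle .$$

Since $e_{\ell-1}=e_{\ell+1}$, we have the exact identity

$$\zeta_\nu=\kappa\sum_\mu t_{\nu\mu}r_\mu.\tag{15}$$

Every $o_\nu$ vanishes at $\lambda=0$. Hence $o_\nu=O(\kappa)$ and $f_\nu=O(\kappa^2)$.

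For $\ell\ge1$, (14) gives $o_\nu=N(e_\ell+f_\nu)-N(2e_\ell-f_\nu)$. Write $f_\nu=\chi e_\ell+\zeta_\nu e_{\ell+1}$. Then

$$\begin{aligned}\langle o_\nu,e_{\ell+1}\rangle&=\frac{\zeta_\nu}{\|e_\ell+f_\nu\|}+\frac{\zeta_\nu}{\|2e_\ell-f_\nu\|}=\Big(\frac32+O(\kappa)\Big)\zeta_\nu,\\ r_\nu&=\Big(1+\frac{\zeta_\nu^2}{(1+\chi)^2}\Big)^{-1/2}-\Big(1+\frac{\zeta_\nu^2}{(2-\chi)^2}\Big)^{-1/2}=-\Big(\frac38+O(\kappa)\Big)\zeta_\nu^2 .\end{aligned}\tag{16}$$

In particular, $o_\nu=O(\kappa^2)$ in layers $\ell\ge1$. Therefore $f_\nu=O(\kappa^3)$ in layer $0$.

*Step 4: the edge supplies $\alpha$.* Fix a node of layer $0$ and drop its name from the subscripts. Let $b=\alpha$ if it carries the edge and $b=0$ otherwise. Put $\Delta=\gamma_+-\gamma_-$, which is $O(\kappa)$. Then $v_\pm=u_\pm\pm b\Delta$, and (14) gives

$$\begin{aligned}v_*&=N(e_1+\kappa v_+)=e_1+\kappa e_0+O(\kappa^2),\\ u_+&=N(e_0+\kappa v_*+f-\lambda b\Delta)=N(e_0+\kappa e_1+O(\kappa^2)),\\ u_-&=N(e_0-f+\lambda b\Delta)=N(e_0+O(\kappa^2)).\end{aligned}$$

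Thus $\langle u_+-u_-,e_0\rangle=-\kappa^2/2+O(\kappa^3)$.

Subtracting the equations (14) for $+$ and $-$ gives $\Delta+\lambda o=\kappa v_*+2f$. Since $o=u_+-u_-+2b\Delta$, it follows that

$$(1+2b\lambda)o=u_+-u_-+2b\kappa v_*+4bf .$$

The $e_0$ component yields $r=\kappa^2(2b-1/2)+O(\kappa^3)$. Using superscripts for layers, we obtain

$$r^{(0)}=\tfrac12\kappa^2\{Q_0+O(\kappa)\}.\tag{17}$$

*Step 5: later layers do not disturb earlier ones.* Let $q_\ell=2^{\ell+1}-1$, so that $q_1=3$ and $q_{\ell+1}=2q_\ell+1$. We claim that, for each $\ell\ge1$, $\zeta_\nu=O(\kappa^{q_\ell})$ in all layers from $\ell$ onward.

All $r_\mu$ are $O(\kappa^2)$, so (15) proves the claim for $\ell=1$. Suppose that it holds for $\ell$. By (16), $r_\mu=O(\kappa^{2q_\ell})$ from layer $\ell$ onward. Only these layers enter (15) for nodes from layer $\ell+1$ onward, which proves the claim for $\ell+1$.

Now write (15) as

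$$\zeta^{(\ell)}=\kappa T_\ell r^{(\ell-1)}+\kappa T_{\ell+1}^Tr^{(\ell+1)} .$$

The last term is absent for $\ell=h$. Otherwise it is $O(\kappa^{2q_{\ell+1}+1})$, hence $O(\kappa^{q_\ell+1})$. Starting from (17) and using (13) and (16), induction gives

$$\zeta^{(\ell)}=b_\ell\kappa^{q_\ell}\{P_\ell+O(\kappa)\},\qquad b_1=\tfrac12,\quad b_{\ell+1}=\tfrac38b_\ell^2.\tag{18}$$

*Step 6: the irrelevant covariate and standardization.* Let $\omega$ be the only node of layer $h$. Define a vector $a$ by $a_\star=1$, $a_{\omega+}=-\delta$ and $a_{\omega-}=\delta$, with all other entries zero.

Take two copies of all the covariates above, with their coefficients and their edge, and add one irrelevant covariate. With $E=I-\operatorname{diag}(C_0)$, set

$$C=\begin{pmatrix}C_0+E&-E&C_0a/2\\-E&C_0+E&C_0a/2\\a^TC_0/2&a^TC_0/2&1\end{pmatrix}.$$

This matrix is rational, has unit diagonal and is computable in polynomial time. At $\delta=0$ its eigenvalues would be $1$ and $1\pm2^{-1/2}$. Since $\delta\le10^{-3}$ and $\|\delta A\|\le10^{-3}$, it is within $0.01$ of that matrix in operator norm. Properties 1–3 follow.

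The relevant block of $C$ maps $(x,x)$ to $(C_0x,C_0x)$. The population path therefore consists of two copies of the path analyzed above. By (4),

$$z=\sum_ja_jv_j=e_{h+1}-\delta o_\omega .$$

Now (16) gives $M=1-\|z\|^2=(3\delta+O(\kappa))\zeta_\omega$. Property 4 follows from (18), with $q=q_h$. ∎

For the iterated polynomial of Section 4.2, Step 1 can be shortened. Let $P_\ell$, for $\ell<h$, be a positive multiple of the pair consisting of $1$ and the current iterate. Each copy then has $6+4(h-1)+2+1$ covariates, so $s=8h+10$.

### A.5 Proof of Theorem 5.1

*The case $L=1$.* A consistent admissible sequence exists exactly when some point $(0,\alpha)$ is a limit of points $(\lambda,\alpha')$, with $\lambda>0$ and $\alpha'\ge0$, at which all margins are positive. Necessity follows from (5). For sufficiency, move along such points slowly enough as $n$ grows that (5) holds.

By (9), $M_g$ has the sign of $D^2-Z^2$. As $u$ is constant, this is a polynomial $\Pi_g(\lambda,\alpha)$ of degree $O(s)$, whose coefficients are computable in polynomial time. The question becomes

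$$\exists\alpha\ge0\ \ \forall\epsilon>0\ \ \exists\lambda,\alpha':\quad 0<\lambda<\epsilon,\quad\alpha'\ge0,\quad|\alpha'-\alpha|<\epsilon,\quad \Pi_g(\lambda,\alpha')>0\ \ (g\notin S).$$

First-order sentences over the reals with a fixed number of variables are decidable in time polynomial in the number, degrees and bit lengths of their polynomials (Renegar, 1992).

*The case $L\ge2$.* We reduce from PARTITION, which is NP-complete (Karp, 1972). Given positive integers $a_1,\dots,a_J$, it asks for signs $\sigma_j$ with $\sum_ja_j\sigma_j=0$. Put $R=16J\sum_ja_j$, and define

$$x_1=\alpha-2,\qquad x_{j+1}=R(x_j^2-1),\qquad P(\alpha)=4J-\sum_{j=2}^{J+1}x_j^2-32J\Big(\sum_{j=1}^Ja_jx_j\Big)^2 .$$

This polynomial has a straight-line program of polynomial length. For real $\alpha$,

$$\big||x_j|-1\big|\le|x_j^2-1|=|x_{j+1}|/R.\tag{19}$$

Suppose that suitable signs exist. Set $x_{J+1}=0$, and define $x_j=\sigma_j(1+x_{j+1}/R)^{1/2}$ backward. Then $x_j^2\le2$ for all $j$, and $\alpha=x_1+2>0$. By (19), $|\sum_ja_jx_j|\le1/8$. Hence $P(\alpha)\ge4J-2J-J/2>0$.

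Suppose that no suitable signs exist, and that $P(\alpha)\ge0$ for some $\alpha$. Then $|x_{j+1}|\le2\sqrt J$ for $1\le j\le J$. Every signed sum of the $a_j$ has absolute value at least one, so (19) gives $|\sum_ja_jx_j|\ge7/8$. This forces $P(\alpha)<0$, a contradiction. Thus $P<0$ everywhere.

Apply Theorem 4.2 to $P$. In the first case, a ratio with $P(\alpha)>0$ and any $\lambda_n\to0$ satisfying (6) are consistent. In the second case, the margin is eventually negative along every admissible sequence. By Theorem 3.1, the selection probability then has limit superior at most $1/2$. ∎
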